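# On the limits of adaptive projections in deconvolution: a quasi-analyticity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative shrinkage with adaptive projections fits only the significant coefficients of the observation, and Anthoine showed that it may fail to recover the object even from perfect data. We study when this happens for blurs with transfer function of size $e^{-\omega(|\xi|)}$ and compactly supported wavelets. On the circle, under monotonicity assumptions on $\omega$, we find two exact thresholds. The worst-case error can be made to vanish with the noise, for every penalty dominating a Sobolev norm, if and only if $\int^\infty\omega(t)t^{-2}dt=\infty$. It attains the optimal Sobolev rate for every such penalty if and only if $\omega$ grows at least linearly. The lower bounds use an explicit quadratic penalty and hold for all thresholds and regularization parameters. On $\mathbb R^d$, with an $l_1$ penalty on wavelets having more than $d/2$ vanishing moments, the method regularizes the blur $e^{-|\xi|^\alpha}$ if and only if $\alpha\ge1$.

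## 1. Introduction

Suppose that an object $f_o$ is to be estimated from an observation $g$ with $\|g-Tf_o\|\le\epsilon$, where $T$ is a known bounded operator. Building on the multiresolution support of Starck, Murtagh and Bijaoui [2] and on the framework of [3], Anthoine [1] studied the functional

$$J(f)=\|\mathrm M_{g,\tau}(Tf-g)\|^2+\gamma\|f\|_{\mathbf w,p}^p. \tag{1}$$

Here $\|\cdot\|_{\mathbf w,p}$ is a weighted $l_p$ norm, and $\mathrm M_{g,\tau}$ keeps the coordinates on which $g$ exceeds a threshold.

The stability theorem of [1] identifies the limit of the minimizers as $\epsilon\to0$. An example in $\mathbb R^2$ shows that this limit need not be $f_o$, which motivates the relaxed projections of that paper. This leaves open the case for which the method was designed, and in which such masks continue to be used [4; 5]: $T$ is a convolution and the coordinates are wavelet coefficients. We know of no earlier criterion for recovery by (1) in this case, and of no error bound.

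For a transfer function of size $e^{-\omega(|n|)}$ on the circle, with $\omega$ suitably monotone, we find three regimes.

(i) *Analytic blurs*, $\omega(t)\ge ct$. For every penalty dominating a Sobolev norm, the projections attain the Sobolev rate of the classical discrepancy term.

(ii) *Quasi-analytic blurs that are not analytic*, $\omega(t)/t\to0$ and $\int^\infty\omega(t)t^{-2}dt=\infty$. The object is recovered for all these penalties, but for some of them the rate is strictly slower, whatever the parameters.

(iii) *Non-quasi-analytic blurs*, $\int^\infty\omega(t)t^{-2}dt<\infty$. For some penalties, no choice of parameters recovers every object from exact data.

Stronger blurs are thus safer for the projections. The reason is that wavelet coefficients at fine scales sample a derivative. Fitting the significant ones determines this derivative of $Tf_o$ on an interval, and what matters is whether that information propagates.

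Several tools are classical. For the relation between wavelet coefficients and derivatives, see [6]. Propagation of smallness in quasi-analytic classes goes back to Bang [7] and was developed by Nazarov, Sodin and Volberg [8]; see also [9]. Our step 3.4(c) is a Fourier version of their estimates. The bump of Lemma 4.3 is a variant of the usual infinite convolution [10, section 1.3]. Our contribution is to reduce the data-dependent problem (1) to these questions, and to construct objects showing that the resulting conditions are necessary for the algorithm itself.

Section 2 recalls what we need from [1]. Sections 3 and 4 prove the upper and lower bounds on the circle. Section 5 treats images, and section 6 returns to the astronomical model of [1].

## 2. The algorithm with adaptive projections of [1]

### 2.1. Iterative algorithm

All Hilbert spaces are real, and $\|T\|<1$. A *penalty* is a norm given by

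$$\|f\|_{\mathbf w,p}^p=\sum_i w_i|\langle f,\varphi_i\rangle|^p,$$

where $\{\varphi_i\}$ is an orthonormal basis, $1\le p\le2$ and $\inf w_i>0$.

Let $\{\beta_\lambda\}$ be an orthonormal basis of the observation space and write $g_\lambda=\langle g,\beta_\lambda\rangle$. For thresholds $\tau_\lambda\ge0$, $\mathrm M_{g,\tau}$ is the orthogonal projection onto the closed span of the $\beta_\lambda$ with $|g_\lambda|>\tau_\lambda$.

**Algorithm 2.1** *With $\mathbf S_{\gamma\mathbf w,p}$ the shrinkage operator of [3], iterate*

$$f^n=\mathbf S_{\gamma\mathbf w,p}\big(f^{n-1}+T^*\mathrm M_{g,\tau}(g-Tf^{n-1})\big).$$

The iterates converge strongly to a minimizer of (1) [1, section 3.4]. Below, $f^\star$ denotes any minimizer.

### 2.2. Stability

Define

$$\mathcal S_{T,f_o}=\{f:Tf=Tf_o\},\qquad \mathcal M_{T,f_o}=\{f_o+h:\ (Tf_o)_\lambda(Th)_\lambda=0\text{ for all }\lambda\}.$$

**Theorem 2.2 ([1, Theorem 3.5])** *Assume that $\gamma\to0$, $\epsilon^2/\gamma\to0$ and $\epsilon<\tau_\lambda\to0$ for all $\lambda$, as $\epsilon\to0$. Let $f_o$ have finite penalty, and suppose that $\mathcal M_{T,f_o}$ has a unique element $f_o^\dagger$ of least penalty. Then $f^\star\to f_o^\dagger$, uniformly over $\|g-Tf_o\|\le\epsilon$.*

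All our negative results use the following comparison.

**Lemma 2.3** *Suppose that $(T\tilde f)_\lambda=g_\lambda$ whenever $g_\lambda\ne0$. Then $\|f^\star\|_{\mathbf w,p}\le\|\tilde f\|_{\mathbf w,p}$ for all $\gamma>0$ and all $\tau$. If also $\|\tilde f\|_{\mathbf w,p}<\|f_o\|_{\mathbf w,p}$, then $\|f^\star-f_o\|\ge c>0$, with $c$ independent of $\gamma$ and $\tau$.*

**Proof.** The discrepancy term vanishes at $\tilde f$, which gives the first claim. The second follows because balls of the penalty are closed in the Hilbert norm, by Fatou's lemma. ∎

## 3. Upper bound for periodic deconvolution

### 3.1. Setting

Let $\psi$ be an orthonormal wavelet with scaling function $\phi$, both bounded and compactly supported, with $\int\phi=1$. Haar wavelets, Daubechies wavelets and Symmlets qualify. Let $N\ge1$ be the first integer such that $m_N=\int y^N\psi(y)\,dy\ne0$. It exists by the Weierstrass theorem.

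In sections 3 and 4, objects and observations are mean-zero functions in $L^2(\mathbb R/\mathbb Z)$. The $\beta_\lambda$ are the periodized wavelets, indexed by $\lambda=(j,k)$ with $j\ge0$ and $0\le k<2^j$. The operator is given by

$$\widehat{Tf}(n)=t_n\hat f(n),\qquad C_T^{-1}e^{-\omega(|n|)}\le|t_n|\le C_Te^{-\omega(|n|)}, \tag{2}$$

where $\omega:[1,\infty)\to(0,\infty)$ is continuous, strictly increasing and unbounded. The upper and lower bounds use, respectively, the following assumptions:

- **(U)** $\omega(t)/\sqrt t$ is non-decreasing;
- **(L)** $\omega(t)/t$ is non-increasing and tends to $0$.

Fix $s>0$ and put $\|f\|_{(s)}^2=\sum|n|^{2s}|\hat f(n)|^2$. An *$s$-penalty* is a penalty satisfying $\|f\|_{(s)}\le C\|f\|_{\mathbf w,p}$. An example, for any $p\in[1,2]$, is given by the weights $2^{jsp}$ on a sufficiently regular wavelet basis. The worst-case error is

$$\mathcal E(\epsilon;\gamma,\tau)=\sup\big\{\|f^\star-f_o\|:\ \|f_o\|_{\mathbf w,p}\le1,\ \|g-Tf_o\|\le\epsilon\big\}.$$

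**Definition 3.1** *For small $\epsilon$ and $a>0$, let $L=\log(1/\epsilon)$, $\Omega=\omega^{-1}(L)$, and*

$$\Phi(r)=\int_1^r\frac{\min\{\omega(t),t\}}{t^2}\,dt,\qquad K_a=\min\{r\ge1:\ \Phi(\Omega)-\Phi(r)\le a\}.$$

Since $\omega$ is increasing, $\Phi(\infty)=\infty$ is equivalent to $\int^\infty\omega(t)t^{-2}dt=\infty$.

The frequency $\Omega$ gives the classical benchmark. Let $S_r$ be the Fourier truncation to $|n|\le r$. Splitting $h=S_rh+(h-S_rh)$ gives

$$\|h\|\le C_Te^{\omega(r)}\|Th\|+r^{-s}\|h\|_{(s)},\qquad r\ge1. \tag{3}$$

Assumption (U) implies

$$\omega(\theta^2t)\le\theta\,\omega(t)\quad(0<\theta\le1,\ \theta^2t\ge1),\qquad \omega(t)\ge\omega(1)\sqrt t,\qquad\Omega\le CL^2. \tag{4}$$

With the classical discrepancy term and $\gamma=\epsilon$, the error $h$ satisfies $\|h\|_{(s)}\le C$ and $\|Th\|\le C\sqrt\epsilon$. Under (U), taking $r=\Omega/16$ in (3) gives $\|h\|\le C\Omega^{-s}$. No method has a better order on the Sobolev ball, since the two objects $\pm c\,n^{-s}\cos2\pi nx$, with $n=\lceil\Omega\rceil$, are both compatible with $g=0$.

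### 3.2. Error theorem

**Theorem 3.2** *Assume (U), and take $\gamma=\epsilon$ and $0\le\tau_\lambda\le2\epsilon$. There is a constant $A$, depending only on $N$, such that for every $s$-penalty and all small $\epsilon$,*

$$\mathcal E(\epsilon;\gamma,\tau)\le C\,K_A^{-s},$$

*with $C$ independent of $\epsilon$.*

The proof first shows that the product of the $N$-th derivatives of $Tf_o$ and $T(f^\star-f_o)$ is small everywhere. We divide by the first factor near its maximum, and then propagate the smallness of the second factor around the circle.

### 3.3. Wavelet coefficients and trigonometric polynomials

**Lemma 3.3** *If $v\in C^{N+1}(\mathbb R/\mathbb Z)$ and $k2^{-j}\le x<(k+1)2^{-j}$, then*

$$|v^{(N)}(x)|\le C\big(2^{j(N+1/2)}|v_{j,k}|+2^{-j}\|v^{(N+1)}\|_\infty\big).$$

**Proof.** We have $v_{j,k}=2^{-j/2}\int v(2^{-j}(k+y))\psi(y)\,dy$. Taylor's formula at $x$ gives

$$2^{j(N+1/2)}v_{j,k}=\frac{m_N}{N!}v^{(N)}(x)+O\big(2^{-j}\|v^{(N+1)}\|_\infty\big).\qquad∎$$

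We use Bernstein's inequalities for a trigonometric polynomial $P$ of degree at most $r$:

$$\|P'\|_\infty\le2\pi r\|P\|_\infty,\qquad |P(z)|\le e^{2\pi r|\operatorname{Im}z|}\|P\|_\infty.$$

The next lemma records two standard consequences with explicit constants.

**Lemma 3.4** *Let $P,Q$ be trigonometric polynomials of degree at most $r$, and let $\ell>0$.*

*(i) If $|P(x_0)|=\|P\|_\infty=1$, then $|Q(x)|\le e^{16\pi r\ell}\|PQ\|_\infty$ for $|x-x_0|\le\ell$.*

*(ii) If $\|Q\|_\infty\le1$ and $|Q|\le\delta$ on $[x_0-\ell,x_0+\ell]$, then $|Q|\le\sqrt\delta\,e^{32\pi r\ell}$ on $[x_0-4\ell,x_0+4\ell]$.*

**Proof.** (i) We may assume $Q\neq0$. Put $b=4\pi r\ell$. On the circle $|z-x_0|=2\ell$,

$$\log|Q|\le\log\|PQ\|_\infty+b+(b-\log|P|).$$

The last term is non-negative there, and its mean is at most $b$ because $\log|P|$ is subharmonic. The Poisson kernel at $x$ is at most $3$. Subharmonicity of $\log|Q|$ therefore gives $\log|Q(x)|\le\log\|PQ\|_\infty+4b$.

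(ii) The function $Q(x_0+\ell(\zeta+\zeta^{-1})/2)$ is bounded by $\delta$ on $|\zeta|=1$ and by $e^{64\pi r\ell}$ on $|\zeta|=64$. By the three-circle theorem, it is bounded by $\sqrt\delta\,e^{32\pi r\ell}$ on $|\zeta|=8$. The corresponding ellipse encloses $[x_0-4\ell,x_0+4\ell]$, and the maximum principle concludes. ∎

### 3.4. Proof of Theorem 3.2

Write $F=Tf_o$, $h=f^\star-f_o$ and $H=Th$. Constants do not depend on $\epsilon$, $f_o$, $g$ or $f^\star$.

**a) First estimates.** From $J(f^\star)\le J(f_o)\le2\epsilon$ we get $\|h\|_{(s)}\le C$ and $\|\mathrm M_{g,\tau}H\|\le3\sqrt\epsilon$. Hence, for every $\lambda$,

$$|F_\lambda|\le3\epsilon\quad\text{or}\quad|H_\lambda|\le3\sqrt\epsilon. \tag{5}$$

Suppose first that $\|F\|\le\epsilon^{3/4}$. Then $\epsilon\|f^\star\|_{\mathbf w,p}^p\le J(0)\le4\epsilon^{3/2}$, so $\|H\|\le C\epsilon^{1/4}$. Using (3) with $r=\Omega/64$, and (4), we obtain $\|h\|\le C\Omega^{-s}\le CK_A^{-s}$. From now on we assume $\|F\|>\epsilon^{3/4}$.

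By (2) and (4), there is a constant $C_1\ge1$ such that $u=H^{(N)}/C_1$ satisfies

$$\|S_ru\|_\infty\le1,\qquad\|u-S_ru\|_\infty\le e^{-\omega(r)/2}\qquad(r\ge1). \tag{6}$$

Set

$$\eta=\frac1{4N+6},\qquad\sigma=\frac\eta4,\qquad\kappa=\frac\sigma{256\pi},\qquad A=\frac{16}\kappa.$$

**b) The function $u$ is small on an interval.** By (2), $\|F-S_\Omega F\|$ and $\|H-S_\Omega H\|$ are at most $C\epsilon$. Thus (5) holds for the truncated functions, with larger constants. Also,

$$\|(S_\Omega F)^{(N)}\|_\infty\ge\|S_\Omega F\|\ge\epsilon^{3/4}/2.$$

Let $P$ be $(S_\Omega F)^{(N)}$ divided by its supremum norm, and let $Q=S_\Omega u$. Choose $j$ with $\epsilon^\eta/2<2^{-j}\le\epsilon^\eta$. Lemma 3.3 and Bernstein's inequality give, at every $x$,

$$\min\{|P(x)|,|Q(x)|\}\le C\big(2^{j(N+1/2)}\epsilon^{1/4}+2^{-j}\Omega\big)\le C\Omega\,\epsilon^\eta.$$

Both polynomials are bounded by $1$, and $\Omega\le CL^2$. So $\|PQ\|_\infty\le e^{-2\sigma L}$ for small $\epsilon$.

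Put $\ell_0=\kappa\min\{1,L/\Omega\}$. By Lemma 3.4(i) and (6), there is an interval $I_0\subset\mathbb R$ of length $2\ell_0$ on which

$$|u|\le e^{-2\sigma L+\sigma L/16}+e^{-L/2}\le e^{-\sigma L}.$$

**c) The smallness propagates.** As long as $4^{-m}L\ge\omega(1)$, define

$$L_m=4^{-m}L,\qquad r_m=\omega^{-1}(L_m),\qquad\ell_m=\kappa\min\{1,L_m/r_m\}.$$

Assumption (U) gives $r_{m+1}\ge r_m/16$. Therefore

$$\ell_{m+1}\le4\ell_m,\qquad\Phi(r_m)-\Phi(r_{m+1})\le\min\{\log16,\ L_m/r_{m+1}\}\le A\ell_m. \tag{7}$$

Let $L_*=\max\{4\omega(1),8\sigma^{-1}\log3\}$. Suppose that $L_m\ge L_*$, and that $|u|\le e^{-\sigma L_m}$ on an interval $I_m$ of length at least $2\ell_m$. Let $I_{m+1}$ be $I_m$ extended by $3\ell_m$ on each side.

By (6), $|S_{r_m}u|\le2e^{-\sigma L_m}$ on $I_m$. Apply Lemma 3.4(ii) to all subintervals of $I_m$ of length $2\ell_m$, noting that $32\pi r_m\ell_m\le\sigma L_m/8$. On $I_{m+1}$ this gives

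$$|u|\le\sqrt2\,e^{-3\sigma L_m/8}+e^{-L_m/2}\le3e^{-3\sigma L_m/8}\le e^{-\sigma L_{m+1}}.$$

Moreover $|I_{m+1}|\ge8\ell_m\ge2\ell_{m+1}$, so the step can be repeated.

Stop at the first index $m_*$ for which $|I_{m_*}|\ge1$ or $L_{m_*}<L_*$, and write $r_*=r_{m_*}$. Then

$$6\sum_{m<m_*}\ell_m\le|I_{m_*}|\le1+6\kappa.$$

Summing (7) gives $\Phi(\Omega)-\Phi(r_*)\le A$, that is, $r_*\ge K_A$.

**d) The error is small.** If $r_*\le\max\{\omega^{-1}(L_*),4/\sigma^2\}$, then $\|h\|\le C\le C'r_*^{-s}$.

Otherwise $I_{m_*}$ covers a period, and $\|H\|\le\|H^{(N)}\|\le C_1e^{-\sigma\omega(r_*)}$. Using (3) with $r=\sigma^2r_*/4$, and (4), we find

$$\|h\|\le Ce^{-\sigma\omega(r_*)/2}+Cr_*^{-s}\le C'r_*^{-s}.$$

In both cases $\|h\|\le C'K_A^{-s}$. ∎

## 4. Lower bound for periodic deconvolution

### 4.1. Lower bound theorem and the two thresholds

The drop from $\Omega$ to $K_A$ is a property of the algorithm. To see this, consider the following quadratic $s$-penalty on the real Fourier basis:

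$$\|f\|_{\mathbf w,2}^2=\sum_{n\text{ odd}}|n|^{2s}|\hat f(n)|^2+R\sum_{n\text{ even}}|n|^{2s}|\hat f(n)|^2. \tag{8}$$

**Theorem 4.1** *Assume (L). There are $a>0$, depending only on $\psi$, and $R_0$, independent of $\epsilon$, such that the following holds for the penalty (8) with any fixed $R\ge R_0$.*

*(i) For every small $\epsilon$ there are $f_o$ and $g$, with $\|f_o\|_{\mathbf w,2}=1$ and $\|g-Tf_o\|\le\epsilon$, such that*

$$\|f^\star-f_o\|\ge c\,K_a^{-s}\qquad\text{for all }\gamma>0\text{ and all }\tau.$$

*Here $c>0$ is independent of $\epsilon$.*

*(ii) If $\Phi(\infty)<\infty$, there are $f_o$ with $\|f_o\|_{\mathbf w,2}=1$ and $c>0$ such that, for $g=Tf_o$, one has $\|f^\star-f_o\|\ge c$ for all $\gamma>0$ and all $\tau$.*

In particular, the bounds hold even if the parameters are chosen with knowledge of $f_o$.

**Corollary 4.2** *Assume that $\omega(t)/t$ is monotone, and that (U) holds if $\Phi(\infty)=\infty$. Put $\mathcal E(\epsilon)=\inf_{\gamma,\tau}\mathcal E(\epsilon;\gamma,\tau)$.*

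*(i) $\mathcal E(\epsilon)\to0$ for every $s$-penalty if and only if $\int^\infty\omega(t)t^{-2}dt=\infty$.*

*(ii) $\mathcal E(\epsilon)=O(\Omega^{-s})$ for every $s$-penalty if and only if $\inf_t\omega(t)/t>0$.*

**Proof.** If $\Phi(\infty)=\infty$, then $K_A\to\infty$. If $\omega(t)\ge ct$ with $0<c\le1$, then $K_A\ge e^{-A/c}\Omega$. Theorem 3.2 gives both sufficiency statements.

If either condition fails, then (L) holds. Under (L), $\Phi(\Omega)-\Phi(\theta\Omega)\to0$ for each fixed $\theta\in(0,1)$, so $K_a/\Omega\to0$. Theorem 4.1 gives both necessity statements. ∎

The table shows the error for the penalty (8) in three examples. The upper bounds hold for every $s$-penalty.

| $\omega(t)$ | classical discrepancy | adaptive projection |
|---|---|---|
| $t^\alpha$, $\alpha\ge1$ | $L^{-s/\alpha}$ | $L^{-s/\alpha}$ |
| $t/(2+\log t)$ | $(L\log L)^{-s}$ | between $(L\log L)^{-se^{-a}}$ and $(L\log L)^{-se^{-A}}$ |
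| $t^\alpha$, $0<\alpha<1$ | $L^{-s/\alpha}$ | no convergence |

To prove Theorem 4.1, we build an object whose frequencies lie essentially below $K_a$ and whose image is confined to a short arc, up to the noise. A copy of this object on the opposite side of the circle is invisible to the discrepancy term, and subtracting it at least halves the penalty.

### 4.2. A localized bump

**Lemma 4.3** *Assume (L). Fix an integer $q\ge1$ and put $a=1/(100q)$. There is $K_0\ge2q$ with the following property. For small $\epsilon$ and $K=\max\{K_0,K_a\}$, there is an even continuous probability density $B$, supported in $[-\frac1{16q},\frac1{16q}]$, such that:*

*(i) $\hat B$ is non-negative and non-increasing on $[0,K]$, and $\hat B\ge1/2$ on $[0,2q]$;*

*(ii) $|\hat B(t)|\le t^{-2s-1}\max\{e^{-\omega(t)},\epsilon\}$ for $t\ge K$.*

*If $\Phi(\infty)<\infty$, this also holds with $\epsilon=0$ and $K=K_0$.*

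**Proof.** Put $\tilde\omega(t)=\min\{\omega(t),L\}+(2s+1)\log t$. For $m\ge0$ let

$$b_m=\frac1{2^{m+2}K},\qquad\nu_m=\lceil3\tilde\omega(2^{m+1}K)\rceil.$$

Take $K_0$ so large that $\omega(t)\le t$ for $t\ge K_0$, and $\epsilon$ so small that $\Omega\ge K_0$. Since $\tilde\omega$ is increasing,

$$\sum_m\nu_mb_m\le\int_K^\infty\frac{3\tilde\omega(t)+1}{t^2}dt\le3a+\frac{3L}\Omega+\int_{K_0}^\infty\frac{(6s+3)\log t+1}{t^2}dt.$$

By (L), $L/\Omega\to0$. The right side is therefore at most $1/(16q)$ for large $K_0$ and small $\epsilon$. In the case $\epsilon=0$, replace its first two terms by $3\int_{K_0}^\infty\omega(t)t^{-2}dt$.

Let $B$ be the convolution, over all $m$, of $\nu_m$ uniform distributions on $[-b_m,b_m]$. It has the required support, and

$$\hat B(t)=\prod_m\Big(\frac{\sin2\pi b_mt}{2\pi b_mt}\Big)^{\nu_m}.$$

On $[0,K]$ all the arguments are at most $\pi/2$, which gives the sign and the monotonicity. The size of the support gives $\hat B\ge\cos(\pi/4)$ on $[0,2q]$.

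For $2^mK\le t\le2^{m+1}K$, the $m$-th factor has modulus at most $(2/\pi)^{\nu_m}\le e^{-\nu_m/3}\le e^{-\tilde\omega(t)}$. This proves (ii), which also shows that $B$ has a continuous density. ∎

### 4.3. Proof of Theorem 4.1

**a) Construction of the object.** Let $I=[-1/8,1/8]$ and $I'=I+1/2$. Only finitely many wavelets have a support meeting both arcs. Denote their number by $n_0-1$, fix an odd integer $q\ge16n_0$, and take $a$, $K$ and $B$ from Lemma 4.3.

Choose real numbers $c_0,\dots,c_{n_0}$, not all zero, such that the periodic function

$$F_0=\sum_{i=0}^{n_0}c_iB(\cdot-i/q)$$

has mean zero and is orthogonal to these wavelets. This is possible because there are only $n_0$ linear conditions. The function $F_0$ is supported in $I$.

Let $\Pi$ be the projection onto the closed span of the wavelets whose support does not meet $I'$. Then

$$\Pi F_0=F_0,\qquad\Pi\big[F_0(\cdot+\tfrac12)\big]=0. \tag{9}$$

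We have $\hat F_0(n)=D(n)\hat B(n)$, where $D$ is $q$-periodic and, since $n_0<q$, not identically zero. Normalize so that $\max|D|=1$. Define $f$ by $Tf=S_\Omega F_0$. Lemma 4.3(ii) gives, for small $\epsilon$,

$$\|Tf-F_0\|\le\epsilon/2,\qquad\sum_{|n|>K}|n|^{4s}|\hat f(n)|^2\le C. \tag{10}$$

**b) Even frequencies carry a fixed share of the norm.** Put

$$E=\sum_{n\text{ even}}|n|^{2s}|\hat f(n)|^2,\qquad y_n=n^{2s}\hat B(n)^2|t_n|^{-2}.$$

As $q$ is odd, some $n_*\in\{2,4,\dots,2q\}$ has $|D(n_*)|=1$. Let $\mathcal N$ be the set of integers in $[1,K]$ congruent to $n_*$ modulo $2q$. Then

$$E\ge\sum_{n'\in\mathcal N}y_{n'}\ge y_{n_*}\ge1/4.$$

For $n_*\le n\le K$, let $n'$ be the largest element of $\mathcal N$ not exceeding $n$. By (L), $\omega(n)-\omega(n')\le2q\,\omega(1)$. Together with (2) and the monotonicity of $\hat B$, this gives $y_n\le Cy_{n'}$. Each $n'$ is used at most $2q$ times, and $y_n\le C$ for $n<n_*$. With (10), we conclude that

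$$\|f\|_{(s)}^2\le C_2E,\qquad\|f\|_{(2s)}^2\le K^{2s}\|f\|_{(s)}^2+C\le C'K^{2s}E, \tag{11}$$

where $C_2\ge1$ and $C'$ do not depend on $\epsilon$.

**c) A competitor with smaller penalty.** Set $R_0=16C_2$ and $\tilde f=f-f(\cdot+\frac12)$. Only odd frequencies occur in $\tilde f$, so

$$\|\tilde f\|_{\mathbf w,2}^2\le4C_2E\le\tfrac14RE\le\tfrac14\|f\|_{\mathbf w,2}^2.$$

Let $\rho=\|f\|_{\mathbf w,2}$, so that $\rho\ge\sqrt{RE}\ge1$, and define

$$f_o=f/\rho,\qquad g=\Pi T\tilde f/\rho.$$

With $e=Tf-F_0$, equation (9) gives

$$\rho\,(g-Tf_o)=(\Pi-\mathrm{Id})e-\Pi\big[e(\cdot+\tfrac12)\big].$$

Hence $\|g-Tf_o\|\le\epsilon$ by (10). Lemma 2.3 applies to $\tilde f/\rho$ and shows that $\|f^\star\|_{\mathbf w,2}\le1/2$ for all parameters.

**d) The error is large.** Using the scalar product associated with (8), and then (11),

$$\tfrac12\le\langle f_o-f^\star,f_o\rangle_{\mathbf w}\le R\,\|f_o\|_{(2s)}\|f_o-f^\star\|\le CK^s\|f_o-f^\star\|.$$

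Since $K\le K_0K_a$, this proves (i). For (ii), run the same argument with $\epsilon=0$, $\Omega=\infty$ and $K=K_0$. The second bound in (10) shows that $f$ is still well defined. ∎

Two remarks clarify the role of the penalty.

**Remark 1:** The failure in (ii) is not special to (8). Take any $p\in[1,2]$ and any weights of size $O(|n|^s)$ on the real Fourier basis. For $|\theta|<1$, the element $f_o+\theta f_o(\cdot+\frac12)$ belongs to $\mathcal M_{T,f_o}$. The $p$-th power of its penalty is

$$(1+\theta)^p\,\Sigma_{\rm even}+(1-\theta)^p\,\Sigma_{\rm odd},$$

where the two sums are the contributions of even and odd frequencies to $\|f_o\|_{\mathbf w,p}^p$. They are finite by Lemma 4.3(ii). By Lemma 2.3, $f_o$ is not recovered unless the weights satisfy the non-trivial linear equation $\Sigma_{\rm even}=\Sigma_{\rm odd}$.

**Remark 2:** The failure cannot be extended to all penalties. Take the $L^2$ penalty and

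$$t_n^{-2}=4+\sum_{m\ge N}\frac{n^{2m}}{(4m)!}\asymp e^{\sqrt{|n|}},$$

so that $\Phi(\infty)<\infty$. Let $f_o+h\in\mathcal M_{T,f_o}$, $F=Tf_o$ and $H=Th$. Then $\langle F,H\rangle=0$. Letting $j\to\infty$ in Lemma 3.3 gives $F^{(N)}H^{(N)}=0$, and hence $F^{(m)}H^{(m)}=0$ for all $m\ge N$. Parseval's identity now gives $\langle f_o,h\rangle=0$, so $f_o^\dagger=f_o$ for every object.

## 5. Extension to images

We now work in $L^2(\mathbb R^d)$. The basis $\{\beta_\lambda\}$ consists of the tensor scaling functions at level $0$ and the tensor wavelets at levels $j\ge0$, built from $\phi$ and $\psi$. The operator $T$ is a convolution with transfer function $\hat k$.

### 5.1. Quasi-analytic blurs lose no information

We use the following form of the theorem of Levinson and Beurling [11, Theorem 2.5(a)]. Let $\chi\ge0$ be continuous and increasing on $[0,\infty)$, with $\int_0^\infty\chi(t)(1+t^2)^{-1}dt=\infty$. If a complex measure $\nu$ on $\mathbb R^d$ satisfies $\int e^{\chi(|\xi|)}d|\nu|<\infty$, and $\hat\nu$ vanishes on a non-empty open set, then $\nu=0$.

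**Theorem 5.1** *Suppose that $|\hat k(\xi)|\le Ce^{-\omega(|\xi|)}$ for $|\xi|\ge1$, where $\omega$ satisfies (U) and $\Phi(\infty)=\infty$. Then $\mathcal M_{T,f_o}=\mathcal S_{T,f_o}$ whenever $Tf_o\ne0$.*

*If moreover $T$ is injective, then $f^\star\to f_o$ for every penalty, every $f_o$ of finite penalty, and all parameters as in Theorem 2.2.*

**Proof.** Let $f_o+h\in\mathcal M_{T,f_o}$, $F=Tf_o$ and $H=Th$. Both $F$ and $H$ have bounded derivatives of all orders. Put $\Psi=\psi\otimes\phi\otimes\dots\otimes\phi$. For $v\in\{F,H\}$, Taylor's formula in the first variable gives

$$2^{j(N+d/2)}\langle v,\Psi_{j,k}\rangle\longrightarrow\frac{m_N}{N!}\,\partial_1^Nv(x)\qquad\text{as }j\to\infty,\ 2^{-j}k\to x.$$

Since $F_\lambda H_\lambda=0$ for all $\lambda$, we obtain $\partial_1^NF\cdot\partial_1^NH=0$.

The function $F$ is a non-zero element of $L^2$, so $\partial_1^NF\not\equiv0$. Thus $\partial_1^NH$ vanishes on a non-empty open set. By the Cauchy–Schwarz inequality and (4),

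$$\int_{|\xi|\ge1}|\xi_1|^N|\hat H(\xi)|\,e^{\omega(|\xi|)/2}d\xi<\infty.$$

The theorem quoted above gives $\xi_1^N\hat H=0$, so $H=0$. This proves the first claim.

If $T$ is injective, then $f_o^\dagger=f_o$; for $f_o=0$ this is immediate. Theorem 2.2 concludes. ∎

### 5.2. The threshold for wavelet soft-thresholding

The algorithm of [2], as formulated in [1], corresponds to $p=w_i=1$ on a wavelet basis. The threshold is exact for this penalty as well, within the following family of blurs.

**Theorem 5.2** *Let $\hat k(\xi)=\frac12e^{-|\xi|^\alpha}$ with $\alpha>0$. Let $p=w_i=1$, and let $\{\varphi_i\}$ be a wavelet basis of the above type with $N'>d/2$ vanishing moments, possibly equal to $\{\beta_\lambda\}$.*

*(i) If $\alpha\ge1$, then $f^\star\to f_o$ for every $f_o$ of finite penalty and all parameters as in Theorem 2.2.*

*(ii) If $\alpha<1$, there are $f_o$ of finite penalty and $c>0$ such that, for $g=Tf_o$, one has $\|f^\star-f_o\|\ge c$ for all $\gamma>0$ and all $\tau$.*

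**Proof.** Part (i) follows from Theorem 5.1. For (ii), let $X$ be the Banach space of objects of finite penalty, and write $f_i=\langle f,\varphi_i\rangle$.

**a) An object with compactly supported image.** Fix $\alpha'\in(\alpha,1)$. Let $B\neq0$ be a real, compactly supported Gevrey function of order $1/\alpha'$. Each derivative of $\hat B$ is then $O(e^{-c|\xi|^{\alpha'}})$ for some $c>0$. Define $b$ by

$$\hat b(\xi)=|\xi|^{2d}e^{|\xi|^\alpha}\hat B(\xi).$$

Its image $Tb$ is a multiple of $\Delta^dB$, and so has compact support.

The function $\hat b$ is of class $C^{2d}$ with rapidly decreasing derivatives. Hence $b$ and all its derivatives are $O((1+|x|)^{-2d})$. By Taylor's formula, the sum of the $|b_i|$ over level $j$ is $O(2^{-j(N'-d/2)})$. Thus $b\in X$, and the same holds for its translates.

Consider the closed subspace

$$V=\{f\in X:\ (Tf)_\lambda=0\text{ whenever }(Tb)_\lambda\ne0\}.$$

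The supports of the $\beta_\lambda$ have bounded diameter, so $b(\cdot-y)\in V$ for all large $|y|$.

**b) The coordinates $f\mapsto f_i$ are linearly independent on $V$.** Otherwise some non-zero finite combination $v$ of the $\varphi_i$ is orthogonal to $V$. Then $G(y)=\langle v,b(\cdot-y)\rangle$ has compact support, so $\hat G$ is real analytic. But

$$\hat G(\xi)=e^{|\xi|^\alpha}U(\xi),\qquad U(\xi)=|\xi|^{2d}\,\hat v(\xi)\overline{\hat B(\xi)},$$

and $U$ is real analytic and not identically zero.

Restrict to a line through the origin on which $U\not\equiv0$. Near $t=0$, the function $e^{|t|^\alpha}$ is then a bounded quotient of analytic functions, hence analytic. This is a contradiction.

**c) Choice of the object.** Choose a finite set $Z$ of indices with $b_i\ne0$ such that $\sum_{i\in Z}|b_i|>\sum_{i\notin Z}|b_i|$. By b), the open set

$$\{f\in V:\ f_ib_i<0\text{ for all }i\in Z\}$$

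is not empty, and each hyperplane $\{f_i=0\}$ is nowhere dense in $V$. Baire's theorem gives an $f_o$ in this open set with no zero coordinate. By dominated convergence,

$$\frac d{d\theta}\Big|_{\theta=0}\|f_o+\theta b\|_{\mathbf w,1}=\sum_i\operatorname{sign}\big((f_o)_i\big)\,b_i<0.$$

For small $\theta>0$, the element $\tilde f=f_o+\theta b$ therefore has smaller penalty than $f_o$. Since $f_o\in V$, it satisfies the hypothesis of Lemma 2.3 with $g=Tf_o$. ∎

## 6. Application to multispectral data

In the astronomical model of [1, section 7], the exact observations are

$$F_l=b_l*\sum_m a_{m,l}f_m,$$

where the beams $b_l$ are Gaussian. Each channel has its own adaptive projection in a Symmlet basis.

Theorem 5.1 applies to each channel, with $\omega(t)=c_lt^2$. Suppose that no $F_l$ vanishes identically. Then any family of components that reproduces the non-zero wavelet coefficients of every $F_l$ reproduces every $F_l$ entirely. In other words, $\mathcal M_{T,f_o}=\mathcal S_{T,f_o}$ for the multichannel operator.

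The loss of information that motivated the relaxed projections is therefore absent from the continuous version of this model on $\mathbb R^2$. The argument uses arbitrarily fine scales and makes no claim about a fixed pixel grid.

## 7. Conclusion

For deconvolution on the circle with compactly supported wavelets, and under the stated monotonicity assumptions, we have determined how far the stability theorem for adaptive projections can be improved. Recovery for all penalties dominating a Sobolev norm holds exactly for quasi-analytic blurs. The classical rate for all these penalties holds exactly for analytic blurs. For images, the first threshold also governs wavelet soft-thresholding with the blurs $e^{-|\xi|^\alpha}$.

Between the two thresholds, the upper and lower bounds are given by the same logarithmic integral, but with different constants $A$ and $a$. We have not determined the best constant, which for $\omega(t)=t/(2+\log t)$ would give the exact exponent of the rate.
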